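# How Many Treatment Versions Explain Away Effect Heterogeneity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups can appear to respond differently to a treatment because they receive different versions of it. Versions are often not recorded. This paper asks how many versions, each with the same effect on every unit, are needed to reproduce the entire distribution of the data from a randomized experiment. For a scalar outcome with smooth, slowly varying densities and mildly dispersed effects, the answer is three. For $d$ outcomes whose densities have non-integer Hölder smoothness $s$, it is exactly $d+2+\lfloor d/s\rfloor$. That many versions match all covariate groups at once under strict overlap, while one version fewer can fail even without covariates. With no limit on dispersion, finitely many versions suffice if and only if the data are compatible with bounded individual effects, and we determine the order of the number needed. For all these experiments, every split of a group gap between effect and treatment heterogeneity fits the data exactly.

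## 1 Introduction

Evaluations of programs routinely report that effects vary across groups or across quantiles of the outcome. Such findings are usually read as evidence that units respond differently to the same intervention. Yet the analyzed treatment often bundles several versions, such as the tracks of a training program.

Heiler and Knaus (2025), henceforth HK, show how much this can matter. They decompose a group gap in effects into effect heterogeneity and several forms of treatment heterogeneity. In their opening example, two versions with constant effects generate a gap because the groups receive them in different proportions. Their decomposition also holds when versions and their confounders are unobserved, although estimating it requires both.

That example matches a single regression coefficient. An experiment reveals much more, namely the full outcome distribution of both arms in every covariate cell. One might hope that a few constant effects could never account for all of this information. Effect heterogeneity could then be established without recording versions, given only a bound on their number.

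This paper determines when that hope is justified. We ask how many hidden versions with constant effects it takes to reproduce the distribution of the observed data. Under a regularity condition on the outcome densities, there are three results.

First, suppose that effects vary little relative to the dispersion of the outcome. Their average is unrestricted. With $d$ outcomes and smoothness $s$,

$$J^*=d+2+\lfloor d/s\rfloor \tag{1}$$

versions reproduce the data exactly. The version effects are the same for all units in all groups. Almost every choice of them works if it surrounds the true effects on a small enough scale. For one outcome and $s>1$, we have $J^*=3$.

Second, (1) is sharp. There are experiments with arbitrarily little variation in effects that $J^*-1$ versions cannot reproduce, whatever their effects and however units select into them.

Third, if effects may range over a ball of radius $M$, the number of versions needed is of order $(1+M)^d$. It does not depend on the number of covariates or groups.

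We review related work in Section 2 and give an explicit three-version example in Section 3. Section 4 contains the framework, the exact count and its consequences for the decomposition. Section 5 allows widely dispersed effects, and Section 6 concludes. The remaining proofs are in the Supplemental Appendix.

## 2 Literature

We are not aware of earlier work on the number of constant-effect versions needed to rationalize an experiment. The question lies between research on aggregated treatments and research on tests of effect homogeneity.

VanderWeele and Hernán (2013), Caetano et al. (2025) and HK interpret mean contrasts under aggregated treatments. The latter two show that versions can be mistaken for effect heterogeneity. Yoshikawa and Kawano (2026) identify hidden versions through a parametric mixture model with selection on observables. When a $J$-valued endogenous treatment is recorded, Loh (2019) shows under a relevance condition that an independent binary instrument leaves at most $J!$ candidate vectors of additive effects. In our setting versions are not recorded, and neither selection nor the outcome distribution is parametric.

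Heckman, Smith and Clements (1997) and Ding, Feller and Miratrix (2016) use the two marginal outcome distributions to test for a single constant effect. Bitler, Gelbach and Hoynes (2017) test for constant effects within observed subgroups. We study constant effects within a given number of unobserved subgroups. The coupling theorem of Thorisson (1996), applied to rational shifts, implies that countably many effects can match any two densities. It gives no finite number.

Our methods come from harmonic analysis. Meisters (1971) writes the derivative of the Dirac measure as a sum of two finite differences with suitably incommensurable steps. Proposition 3.1 rests on a quantitative form of this idea. Difference equations for several rotations under a simultaneous Diophantine condition appear in Moser (1990). Generic translations and averages over boxes of their orbits are central to circle squaring (Laczkovich, 1990; Marks and Unger, 2017). Lemma A.1 is of this known type, and we include a short proof for completeness.

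Our problem additionally requires solutions that are probabilities, and a converse that covers shifts chosen after seeing the data. This changes the answer. For signed $L^p$ solutions on the torus with $1<p<\infty$, a bounded number of such shifts suffices without any smoothness (Meisters and Schmidt, 1972; Bourgain, 1986). In contrast, (1) diverges as $s\to0$.

## 3 Motivating Example

Let access $A\in\{0,1\}$ be randomized and let $G$ be a female indicator. In each group, untreated earnings are logistic with scale $\ell=110$, so their standard deviation is about 200 dollars. Given $G$, the individual effect $Z$ is independent of untreated earnings. It is uniform on $[11.7,12.7]$ for women and on $[19.3,20.3]$ for men. The gap of 7.6 dollars has the size that HK find for Job Corps. Everything else is stylized.

A skeptic claims that nobody responds differently from anybody else. Each treated unit receives a hidden version $T$, which adds a constant $\tau_T$ to its untreated earnings.

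### 3.1 Two Versions Can Be Refuted

Write $f_0,f_1$ for the control and treated densities within a group, and let $\hat f(\omega)=\int e^{-2\pi i\omega'y}f(y)\,dy$. With two versions, there is an $\omega\neq0$ for which $\omega(\tau_2-\tau_1)$ is an integer. Then $e^{-2\pi i\omega\tau_T}$ is the same for all units. Whatever the selection rule,

$$|\hat f_1(\omega)|=|\hat f_0(\omega)|.$$

In the example, $\hat f_0$ has no zeros and $|E[e^{-2\pi i\omega Z}\mid G]|<1$ for all $\omega\ne0$. The equality therefore fails. Two versions can match the group means, but they cannot match the distributions.

### 3.2 Three Versions Cannot

With three effects whose differences are incommensurable, no such frequency exists. The next result shows that no other restriction takes its place. Let $X$ denote the observed covariates and $f_a(\cdot|x)$ the outcome density given $A=a$ and $X=x$.

**Proposition 3.1 (Three Explicit Versions).** *Suppose all $f_a(\cdot|x)$ are twice continuously differentiable, with $|f_a'|\le f_a/\ell$ and $|f_a''|\le f_a/\ell^2$. Suppose all conditional quantile treatment effects lie within $\ell/25$ of a number $b$. Let $\alpha=(\sqrt5-1)/2$. Then three versions with the constant effects*

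$$b-(1-\alpha)\ell,\qquad b,\qquad b+\alpha\ell$$

*reproduce the distribution of $(Y,A,X)$ exactly. Given covariates and the untreated outcome, each version is received with probability at least $0.008$.*

The derivative bounds hold for the logistic density and for all mixtures of its translates. The example is therefore observationally equivalent to a program whose three tracks add about $-26$, $16$ and $84$ dollars to the earnings of anyone who takes them.

## 4 Framework and Main Results

### 4.1 Hidden Versions with Constant Effects

We observe an outcome $Y\in\mathbb R^d$, a covariate vector $X$ and completely randomized access $A$. The distribution of $X$ is fixed and arbitrary. An *experiment* is a pair of jointly measurable conditional densities $f_0(y|x)$, $f_1(y|x)$.

A *menu* is a list $\tau=(\tau_1,\dots,\tau_J)$ of vectors in $\mathbb R^d$. The effective treatment $T$ equals $0$ if $A=0$ and lies in $\{1,\dots,J\}$ otherwise. The constant-effect model is

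$$Y(0)=U,\qquad Y(t)=U+\tau_t,\qquad P(T=t\mid A=1,X,U)=e_t(X,U).$$

Neither $T$ nor $U$ is observed for treated units. The effective treatment is unconfounded given $(X,U)$, as Assumption 1 and Remark 1 of HK allow. The menu *explains* the experiment if there are measurable $e_t\geq0$ with $\sum_te_t=1$ such that, almost everywhere,

$$f_1(y|x)=\sum_{t=1}^J e_t(x,y-\tau_t)\,f_0(y-\tau_t|x). \tag{2}$$

A *coupling* is a random vector $(X,Y_0,Y_1)$ in which $Y_a$ has conditional density $f_a(\cdot|X)$. Thus $\tau$ explains the experiment if and only if some coupling has $Y_1-Y_0\in\{\tau_1,\dots,\tau_J\}$ almost surely.

The experiment has *spread at most $M$* if $|Y_1-Y_0-b|\le M$ almost surely for some coupling and some constant $b$. For $d=1$, this means that the conditional quantile treatment effects lie in $[b-M,b+M]$.

Throughout, $s>0$ is not an integer and $B(y,R)$ is a closed ball. The norm $\|r\|_{C^s(B)}$ is the largest supremum over $B$ of a derivative of order at most $\lfloor s\rfloor$, plus the largest $(s-\lfloor s\rfloor)$-Hölder constant of a derivative of order $\lfloor s\rfloor$.

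**Assumption R (Regularity).** *Each density $f=f_a(\cdot|x)$ is positive and satisfies $\|f\|_{C^s(B(y,1))}\le Lf(y)$ for all $y$.*

We call such densities and experiments *$(s,L)$-regular*. Logistic and Student densities and their products are regular for every $s$ and a suitable $L$. Mixtures of translates of $(s,L)$-regular densities are again $(s,L)$-regular. It is therefore enough that the outcome has an independent additive component of this kind. The assumption places no restriction on the dependence on $x$. It excludes mass points, bounded support and Gaussian tails.

Our target is

$$\mathcal J(M)=\min\{J:\text{ every $(s,L)$-regular experiment with spread at most $M$ is explained by some menu of size $J$}\}.$$

Clearly $\mathcal J(0)=1$.

### 4.2 The Exact Number of Versions

A menu can explain an experiment only if some coupling puts all effects in its convex hull. With $J^*$ versions, this condition is close to sufficient at small scales.

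**Theorem 4.1 (Sufficiency).** *Let $J\ge J^*$. For Lebesgue-almost every menu $\tau$, every compact set $K$ in the interior of its convex hull and all $L,\gamma>0$, there are $\varepsilon_0,c>0$ with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$ and $b\in\mathbb R^d$. Suppose an $(s,L)$-regular experiment has a coupling with $Y_1-Y_0\in b+\varepsilon K$ almost surely. Then:*

*(i) The menu $(b+\varepsilon\tau_t)_{t\le J}$ explains the experiment with propensities $e_t\ge c$.*

*(ii) If $Y_1-Y_0$ is independent of $Y_0$ given $X$, these propensities can be chosen so that $|e_t(x,u)-e_t(x,u')|\le\gamma$ for all $x,u,u'$.*

The true effects may be continuously distributed and may depend on covariates and untreated outcomes in any way. Since $K$ can fill almost all of the convex hull, the version effects need hardly extend beyond the range of the true effects when $d=1$.

Part (ii) concerns the amount of hidden selection. If $e_t$ could not depend on $U$ at all, (2) would be a finite location mixture with many testable restrictions. For effects independent of the untreated outcome given $X$, the dependence on $U$ needed to remove these restrictions vanishes with the spread.

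**Theorem 4.2 (Necessity).** *There is $L_0=L_0(d,s)$ with the following property. For every $\varepsilon>0$, some $(s,L_0)$-regular experiment with spread at most $\varepsilon$ is not explained by any menu of size $J<J^*$. Its densities do not depend on $x$.*

Here the menu may be chosen with full knowledge of the experiment. Its effects may be arbitrarily large, and overlap is not required. Taking $K$ to be a ball in Theorem 4.1 gives the exact count.

**Corollary 4.1.** *For every $L\ge L_0$ there is $M_0>0$ such that*

$$\mathcal J(M)=d+2+\lfloor d/s\rfloor\qquad\text{for all }0<M\le M_0.$$

The formula has a simple source. A menu has $J-1$ differences. At the frequencies of a suitable lattice, $d$ of them are invisible, as in Section 3.1. By the pigeonhole principle, the other $m=J-1-d$ are invisible up to an error of order $|\omega|^{-d/m}$ at infinitely many of these frequencies. The Fourier transforms of two regular densities can differ there by order $|\omega|^{-s}$. Absorbing every such difference requires $s>d/m$, which is the condition $J\ge J^*$.

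For a scalar outcome, the count is three if $s>1$, four if $1/2<s<1$ and five if $1/3<s\le1/2$. For smooth densities, each additional outcome costs the skeptic exactly one more version.

### 4.3 Implications for the Decomposition

Let $d=1$ and $E|Y|<\infty$. Let $G=G(X)\in\{0,1\}$ be a nondegenerate group indicator, and let $\beta_3$ be the difference between the two group differences-in-means. Write $\bar e_t(G)=P(T=t\mid A=1,G)$ and $\bar\tau_t(G)=E[Y(t)-Y(0)\mid G]$, and drop the argument for their counterparts not conditioned on $G$. HK show that $\beta_3=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where

$$\Delta_1=\sum_t\bar e_t[\bar\tau_t(1)-\bar\tau_t(0)],\qquad \Delta_2=\sum_t[\bar e_t(1)-\bar e_t(0)]\bar\tau_t .$$

These measure effect heterogeneity and pure treatment heterogeneity. The term $\Delta_3$ is the group difference in $\sum_t[\bar e_t(G)-\bar e_t][\bar\tau_t(G)-\bar\tau_t]$. The remainder $\Delta_4$ reflects individualized targeting.

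**Corollary 4.2.** *Suppose a menu of size $J$ explains the experiment with propensities $e_t$. For every $\kappa\in[0,1]$, the experiment is generated by a model with $J$ versions, the same propensities and unconfoundedness given $(X,U)$, in which*

$$(\Delta_1,\Delta_2,\Delta_3,\Delta_4)=(\kappa\beta_3,\,(1-\kappa)\beta_3,\,0,\,0)$$

*for all group indicators $G$ simultaneously.*

Because the observable distributions coincide exactly, larger samples do not help. Consider any test of the null hypothesis of $J^*$ versions with constant effects. Against the experiments in Theorem 4.1, its power is at most its size at every sample size.

*Example continued:* With three tracks, effect heterogeneity may account for all of the gender gap, none of it, or any share in between. □

## 5 Extension to Arbitrary Spread

A fixed number of versions cannot cover effects that are arbitrarily far apart. The next result shows that the required number grows only with the volume of the range of effects.

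**Theorem 5.1 (Arbitrary Spread).** *For $L\ge L_0$ there are $c,C>0$, depending only on $(d,s,L)$, such that*

$$c(1+M)^d\le\mathcal J(M)\le C(1+M)^d\qquad\text{for all }M\ge0.$$

*In particular, a regular experiment is explained by a finite menu if and only if its spread is finite.*

For a regular scalar outcome, the hypothesis of finitely many constant-effect versions thus has exactly one observable implication: conditional quantile treatment effects are bounded.

## 6 Concluding Remarks

An experiment with smooth, regular densities can refute one or two constant effects. It cannot refute three unless effects vary substantially relative to the scale on which the densities change. More subgroups, more quantiles and more observations do not alter this. The results support the advice of HK to record treatment versions.

Some limits remain. The threshold $M_0$ is given an explicit lower bound only in Proposition 3.1. The count $J^*$ is a worst case, and particular experiments may need fewer versions. Outcomes with mass points, including earnings with zeros, fall outside Assumption R. Our results also do not question the Job Corps findings of HK, which use recorded versions.

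## References

Bitler, M., Gelbach, J., & Hoynes, H. (2017). Can variation in subgroups' average treatment effects explain treatment effect heterogeneity? Evidence from a social experiment. *Review of Economics and Statistics*, 99.

Bourgain, J. (1986). Translation invariant forms on $L^p(G)$ $(1<p<\infty)$. *Annales de l'Institut Fourier*, 36.

Caetano, C., Caetano, G., Callaway, B., & Dyal, D. (2025). Causal inference for aggregated treatment. arXiv:2506.22885.

Ding, P., Feller, A., & Miratrix, L. (2016). Randomization inference for treatment effect variation. *Journal of the Royal Statistical Society B*, 78.

Heckman, J., Smith, J., & Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64.

Heiler, P., & Knaus, M. C. (2025). Heterogeneity analysis with heterogeneous treatments. arXiv:2507.01517.

Laczkovich, M. (1990). Equidecomposability and discrepancy; a solution of Tarski's circle-squaring problem. *Journal für die reine und angewandte Mathematik*, 404.

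Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Marks, A., & Unger, S. (2017). Borel circle squaring. *Annals of Mathematics*, 186.

Meisters, G. H. (1971). Translation-invariant linear forms and a formula for the Dirac measure. *Journal of Functional Analysis*, 8.

Meisters, G. H., & Schmidt, W. M. (1972). Translation-invariant linear forms on $L^2(G)$ for compact abelian groups $G$. *Journal of Functional Analysis*, 11.

Moser, J. (1990). On commuting circle mappings and simultaneous Diophantine approximations. *Mathematische Zeitschrift*, 205.

Thorisson, H. (1996). Transforming random elements and shifting random fields. *Annals of Probability*, 24.

VanderWeele, T. J., & Hernán, M. A. (2013). Causal inference under multiple versions of treatment. *Journal of Causal Inference*, 1.

Yoshikawa, K., & Kawano, S. (2026). Identification and estimation under multiple versions of treatment: Mixture-of-experts approach. arXiv:2601.00287.

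# Supplemental Appendix

## A Proof of Theorem 4.1

### A.1 Preliminaries and Definitions

Let $S_hr=r(\cdot-h)$, and let $\|z\|_{\mathbb Z}$ be the distance from $z$ to the nearest integer. Constants $C$ may change from line to line. For fixed $x$, and with $g_t=e_tf_0$, condition (2) reads

$$g_t\ge0,\qquad\sum_tg_t=f_0,\qquad\sum_tS_{\tau_t}g_t=f_1. \tag{A.1}$$

Our constructions of $g_t$ use only algebraic operations, derivatives, integrals, shifts and pointwise limits. They therefore preserve joint measurability in $(x,y)$.

Put $v_t=\tau_t-\tau_J$ and $m=J-1-d$. The condition $J\ge J^*$ means $m>d/s$, so we can fix $\sigma\in(d/m,s)$. For almost every menu, the matrix $V=(v_1,\dots,v_d)$ is invertible and the vectors $\alpha_j=V^{-1}v_{d+j}$ satisfy

$$\max_{j\le m}\|k'\alpha_j\|_{\mathbb Z}\ge c_\tau|k|_\infty^{-\sigma}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\} \tag{A.2}$$

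with some $c_\tau>0$. To see this, draw the $\alpha_j$ independently and uniformly modulo $\mathbb Z^d$. The maximum falls below $|k|_\infty^{-\sigma}$ with probability at most $(2|k|_\infty^{-\sigma})^m$, which is summable because $\sigma m>d$. Almost surely, it does so for only finitely many $k$ and is never zero. Fubini's theorem transfers the conclusion to $\tau$. Fix such a menu.

### A.2 The Periodic Equation

**Lemma A.1.** *Let $r\in C^s$ be $\mathbb Z^d$-periodic with mean zero. Then $r=\sum_{j\le m}(S_{\alpha_j}-I)w_j$ for continuous periodic functions with $\|w_j\|_\infty\le C\|r\|_{C^s}$.*

*Proof.* Take a real Schwartz function $\varphi$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]^d$. The convolution of $r$ with $N^d\varphi(N\cdot)$ is a mean-zero trigonometric polynomial with frequencies $|k|_\infty\le N$. All moments of $\varphi$ of positive order vanish. By Taylor's theorem, this polynomial is therefore within $CN^{-s}\|r\|_{C^s}$ of $r$. Taking differences along $N=1,2,4,\dots$ gives $r=\sum_Nr_N$, where $r_N$ has frequencies $0<|k|_\infty\le N$ and $\|r_N\|_\infty\le CN^{-s}\|r\|_{C^s}$.

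Fix $N$ and define

$$n=\lceil N^\sigma/c_\tau\rceil,\qquad\Pi_j=\frac1n\sum_{i=0}^{n-1}S_{\alpha_j}^i,\qquad\Pi=\Pi_1\cdots\Pi_m.$$

The Fourier multiplier of $\Pi_j$ at $k$ has modulus at most $\min\{1,(2n\|k'\alpha_j\|_{\mathbb Z})^{-1}\}$. By (A.2), that of $\Pi$ has modulus at most $1/2$ at every frequency of $r_N$. Since $\Pi$ also does not increase the supremum norm,

$$\|\Pi^lr_N\|_\infty\le\min\{1,(2N+1)^d2^{-l}\}\,\|r_N\|_\infty.$$

Thus $q_N=\sum_{l\ge0}\Pi^lr_N$ satisfies $(I-\Pi)q_N=r_N$ and $\|q_N\|_\infty\le C\log(2N)\|r_N\|_\infty$. Moreover,

$$I-\Pi=\sum_j(I-\Pi_j)\Pi_1\cdots\Pi_{j-1},\qquad I-\Pi_j=-(S_{\alpha_j}-I)\,\frac1n\sum_{i=1}^{n-1}\sum_{l=0}^{i-1}S_{\alpha_j}^l .$$

Hence $r_N=\sum_j(S_{\alpha_j}-I)w_{j,N}$, with

$$\|w_{j,N}\|_\infty\le n\|q_N\|_\infty\le CN^{\sigma-s}\log(2N)\|r\|_{C^s}.$$

These bounds are summable over dyadic $N$. □

### A.3 A Local Solution

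For a function $r$ and a vector field $H$, define

$$[r,H]_{y,R}=\|r\|_{C^s(B(y,R))}+\sup_{B(y,R)}|H|.$$

**Lemma A.2.** *There are $C,R$, depending only on $(\tau,s)$, with the following property. Let $r$ be locally $C^s$, and let $H$ be continuous with $\operatorname{div}H=r$ in the sense of distributions. Then there are Borel functions $u_1,\dots,u_J$ with*

$$\sum_tu_t=0,\qquad\sum_tS_{\tau_t}u_t=r,\qquad|u_t(y)|\le C[r,H]_{y,R}.$$

*Proof.* It suffices to solve $\sum_{t<J}(S_{v_t}-I)\tilde u_t=r$ with such a bound. We can then set $u_t=S_{-\tau_J}\tilde u_t$ for $t<J$ and $u_J=-\sum_{t<J}u_t$. Replace $r$ by $r(V\cdot)$ and $H$ by $V^{-1}H(V\cdot)$. We may thus assume that $v_1,\dots,v_d$ are the unit vectors and that $v_{d+j}=\alpha_j$.

*Step 1: compact support.* Suppose $r$ is supported in a fixed ball around zero and has integral zero. Apply Lemma A.1 to its periodization $\sum_{z\in\mathbb Z^d}S_zr$, and put $\tilde u_{d+j}=w_j\mathbb 1_{[0,1)^d}$. The remainder

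$$q=r-\sum_j(S_{\alpha_j}-I)\tilde u_{d+j}$$

is supported in a fixed ball, is bounded by $C\|r\|_{C^s}$ and has periodization zero.

Let $q_z=\mathbb 1_{[0,1)^d}\,q(\cdot+z)$. Then $\sum_zq_z=0$ and $\sum_zS_zq_z=q$. Hence $q=\sum_z(S_z-I)q_z$, where $z$ runs over a fixed finite set. Telescoping along a lattice path writes each $S_z-I$ as $\sum_{t\le d}(S_{v_t}-I)P_{z,t}$, with $P_{z,t}$ a finite signed sum of shifts. Put $\tilde u_t=\sum_zP_{z,t}q_z$ for $t\le d$. This solves the equation. All $\tilde u_t$ are supported in a fixed ball and bounded by $C\|r\|_{C^s}$.

*Step 2: localization.* Take a smooth compactly supported $\psi$ whose translates $\psi_z=S_z\psi$, $z\in\mathbb Z^d$, sum to one. Then $\int\psi=1$. Define

$$r_z=\psi_zr-\psi*(\psi_zr)+\operatorname{div}\big(\psi_z\,(\psi*H)\big).$$

These functions sum to $r-\psi*r+\operatorname{div}(\psi*H)=r$. For a fixed $R_1$, each has integral zero, support in $B(z,R_1)$ and $C^s$ norm at most $C[r,H]_{z,R_1}$. Apply Step 1 around each $z$ and add the solutions. Only boundedly many $z$, all within a fixed distance of $y$, contribute at any point $y$. □

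### A.4 Constructing the Propensities

We first build a positive approximate solution. Lemma A.2 then removes its error.

*Rescaling.* Condition on $X=x$. Put $W=Y_0/\varepsilon$ and $Z=(Y_1-Y_0-b)/\varepsilon\in K$, and let $p_0,p_1$ be the densities of $W$ and $W+Z$. We must solve (A.1) for $(p_0,p_1)$. For every fixed radius $R'$ and all $\varepsilon\le\min\{1,1/R'\}$, Assumption R gives

$$\|p_a-p_a(y)\|_{C^s(B(y,R'))}\le C_{R'}\,\varepsilon^{s\wedge1}p_a(y). \tag{A.3}$$

Let $D=\max_t|\tau_t|$, so that $|Z|\le D$. Then $P(|W+Z-y|\le1)\le P(|W-y|\le1+D)$. Together with (A.3), this yields $p_1\le Cp_0$ for small $\varepsilon$.

*Approximate solution.* For small $c\in(0,1/(2J))$, the point $(z-2c\sum_t\tau_t)/(1-2cJ)$ lies in the convex hull of $\tau$ for all $z\in K$. Triangulating this hull gives Borel functions $\lambda_t$ on $K$ with

$$\lambda_t\ge2c,\qquad\sum_t\lambda_t(z)=1,\qquad\sum_t\lambda_t(z)\tau_t=z.$$

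Let $\phi$ be a smooth even density supported in the unit ball, and let $\phi_\Lambda=\Lambda^{-d}\phi(\cdot/\Lambda)$ for $\Lambda\ge1$. Define

$$g_t^\circ(y)=E[\lambda_t(Z)\phi_\Lambda(y-W)],\qquad\bar p_a=p_a*\phi_\Lambda .$$

Then $\sum_tg_t^\circ=\bar p_0$ and $g_t^\circ\ge2c\bar p_0$. There are three errors:

$$r_0=p_0-\bar p_0,\qquad r_1=p_1-\bar p_1,\qquad r_2=\bar p_1-\sum_tS_{\tau_t}g_t^\circ.$$

*Bounding the errors.* We use the identity $p-S_hp=\operatorname{div}\int_0^1h\,S_{\theta h}p\,d\theta$. For $a=0,1$ it gives $r_a=\operatorname{div}H_a$, where

$$H_a(y)=\int\phi_\Lambda(h)\,h\int_0^1[p_a(y-\theta h)-p_a(y)]\,d\theta\,dh.$$

The subtracted term contributes nothing because $\phi$ is even. Take $R$ from Lemma A.2 and apply (A.3) with $R'=R+D+\Lambda$. We obtain

$$[r_a,H_a]_{y,R+D}\le C_\Lambda\,\varepsilon^{s\wedge1}p_0(y),\qquad a=0,1. \tag{A.4}$$

Next put $h_t=\tau_t-Z$. Since $\bar p_1(y)=E[\phi_\Lambda(y-W-Z)]$, the same identity gives $r_2=\operatorname{div}H_2$, where

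$$H_2(y)=E\Big[\sum_t\lambda_t(Z)h_t\int_0^1\big\{\phi_\Lambda(y-W-Z-\theta h_t)-\phi_\Lambda(y-W-Z)\big\}d\theta\Big].$$

Here the subtracted term contributes nothing because $\sum_t\lambda_t(Z)h_t=0$. The expression in braces and its derivatives up to order $\lceil s\rceil+1$ are bounded by $C\Lambda^{-d-1}$. On $B(y,R)$ they vanish unless $|W-y|\le R+D+\Lambda$. By (A.3), this event has probability at most $C\Lambda^dp_0(y)$ once $\varepsilon$ is small enough given $\Lambda$. Therefore

$$[r_2,H_2]_{y,R}\le C\Lambda^{-1}p_0(y), \tag{A.5}$$

with $C$ independent of $\Lambda$.

*Exact solution.* Apply Lemma A.2 to $r=r_1+r_2-S_{\tau_J}r_0$ and $H=H_1+H_2-S_{\tau_J}H_0$. Set

$$g_t=g_t^\circ+\mathbb 1(t=J)\,r_0+u_t.$$

Then $\sum_tg_t=\bar p_0+r_0=p_0$, and

$$\sum_tS_{\tau_t}g_t=\bar p_1-r_2+S_{\tau_J}r_0+r=p_1.$$

Let $\eta=\min\{c/2,\gamma/4\}$. In (A.4) and (A.5), choose first $\Lambda$ large and then $\varepsilon_0$ small, so that $|g_t-g_t^\circ|\le\eta p_0$ and $|r_0|\le\eta p_0$. Neither choice depends on $x$ or on the experiment. It follows that

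$$g_t\ge[2c(1-\eta)-\eta]\,p_0\ge cp_0.$$

The propensities $e_t(x,u)=g_t(u/\varepsilon)/p_0(u/\varepsilon)$ establish (i). On the null set of $x$ where the conditional coupling lacks the stated properties, put $e_t=1/J$.

If $Z$ and $W$ are independent given $X$, then $g_t^\circ=E[\lambda_t(Z)]\,\bar p_0$. Hence $e_t(x,\cdot)$ stays within $2\eta$ of a constant, which proves (ii). □

## B Proof of Theorem 4.2

We construct a countable family of experiments such that every menu with $J<J^*$ fails on some member. We then pool the family into one experiment. There are no covariates in this appendix.

### B.1 Nearly Invisible Frequencies

Let $\rho(\omega)=\max_t\|\omega'v_t\|_{\mathbb Z}$. By (A.1),

$$e^{2\pi i\omega'\tau_J}\hat f_1(\omega)-\hat f_0(\omega)=\sum_t(e^{-2\pi i\omega'v_t}-1)\,\hat g_t(\omega).$$

Every explained experiment therefore satisfies

$$|\hat f_1(\omega)|-|\hat f_0(\omega)|\le2\pi\rho(\omega)\sum_t|\hat g_t(\omega)|. \tag{B.1}$$

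**Lemma B.1.** *If $J<J^*$, there are $C_\tau>0$ and $\omega\in\mathbb Q^d$ of arbitrarily large norm with $\rho(\omega)<C_\tau|\omega|^{-s}$.*

*Proof.* By continuity, it suffices to find real $\omega$. If $\rho$ has a nonzero root, take its integer multiples. Such a root exists if the $v_t$ do not span $\mathbb R^d$, and also if $J\le d+1$.

Otherwise, relabel so that $V$ is invertible, and note that $1\le m\le d/s$. We use Dirichlet's argument. Split $[0,1)^m$ into $\lfloor N^{d/m}\rfloor^m\le N^d$ equal cubes. Two of the $(N+1)^d$ points $(k'\alpha_j)_j$ modulo one, $k\in\{0,\dots,N\}^d$, share a cube. Their difference gives $0<|k|_\infty\le N$ with

$$\max_j\|k'\alpha_j\|_{\mathbb Z}\le2N^{-d/m}\le2N^{-s}.$$

For $\omega=(V')^{-1}k$, the left side equals $\rho(\omega)$, and $|\omega|\le CN$. These $k$ are unbounded as $N\to\infty$, because $\rho$ has no nonzero root. □

### B.2 A Family of Experiments

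Let $f_0$ be the product of $d$ standard logistic densities. Each of its derivatives is bounded by a multiple of $f_0$, and $f_0(y)\le e^{-|y|}$. In particular, $\hat f_0$ decays faster than any power.

Index the family by all finite lists $\omega_1,\dots,\omega_n\in\mathbb Q^d$ with $|\omega_1|\ge\max\{1,1/\varepsilon\}$ and $|\omega_{j+1}|\ge2|\omega_j|$. With $\eta=(1-2^{-s})/4$, define

$$h_j=\frac{\omega_j}{2|\omega_j|^2},\qquad w_j(y)=\eta|\omega_j|^{-s}\big(1+\cos2\pi\omega_j'y\big)f_0(y),\qquad f_1=f_0+\sum_j(S_{h_j}-I)w_j .$$

We have $\sum_jw_j\le f_0/2$. Thus $f_1$ arises when a unit at $y$ has effect $h_j$ with probability $w_j(y)/f_0(y)$, and effect zero otherwise. This coupling has $|Y_1-Y_0|\le\varepsilon$. Also $f_0/2\le f_1\le Cf_0$.

*Regularity.* On $B(y,2)$, the derivatives of $w_j$ of order $l\le\lceil s\rceil$ are at most $C|\omega_j|^{l-s}f_0(y)$. For $l\le\lfloor s\rfloor$, these bounds sum to at most $Cf_0(y)$. Put $\zeta=s-\lfloor s\rfloor\in(0,1)$. Between two points of $B(y,1)$ at distance $\delta$, a derivative of $f_1-f_0$ of order $\lfloor s\rfloor$ changes by at most

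$$Cf_0(y)\sum_j|\omega_j|^{-\zeta}\min\{1,\delta|\omega_j|\}\le C\delta^\zeta f_0(y).$$

The last step splits the sum at $|\omega_j|=1/\delta$ and bounds both parts by geometric series. All members are therefore $(s,L_0)$-regular, with $L_0$ depending only on $(d,s)$.

*Fourier transforms.* We have

$$\hat w_j(\omega)=\eta|\omega_j|^{-s}\big[\hat f_0(\omega)+\tfrac12\hat f_0(\omega-\omega_j)+\tfrac12\hat f_0(\omega+\omega_j)\big].$$

At $\omega=\omega_l$, every argument of $\hat f_0$ other than $\omega_l-\omega_l$ has norm at least $|\omega_l|/2$. Moreover $e^{-2\pi i\omega_l'h_l}=-1$. Uniformly over lists,

$$\hat f_1(\omega_l)=-\eta|\omega_l|^{-s}+O(|\omega_l|^{-s-1}),\qquad\hat f_0(\omega_l)=O(|\omega_l|^{-s-1}). \tag{B.2}$$

*No small menu explains all members.* Suppose a menu with $J<J^*$ does. For any $n$, Lemma B.1 provides a list of length $n$ with $|\omega_1|$ as large as we wish and $\rho(\omega_l)<C_\tau|\omega_l|^{-s}$ for all $l$. For that member, (B.1) and (B.2) give

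$$\sum_t|\hat g_t(\omega_l)|\ge\frac{\eta}{4\pi C_\tau},\qquad l=1,\dots,n. \tag{B.3}$$

Now fix $t$ and choose $z_l$ of modulus one with $z_l\hat g_t(\omega_l)=|\hat g_t(\omega_l)|$. Since $0\le g_t\le f_0$, the Cauchy–Schwarz inequality gives

$$\sum_l|\hat g_t(\omega_l)|\le\int f_0(y)\Big|\sum_lz_le^{-2\pi i\omega_l'y}\Big|dy\le\Big(\sum_{l,j}|\hat f_0(\omega_l-\omega_j)|\Big)^{1/2}\le C\sqrt n .$$

The last inequality uses $|\omega_l-\omega_j|\ge|\omega_j|/2\ge2^{j-2}$ for $j\ne l$. Summing (B.3) over $l$ yields $n\eta/(4\pi C_\tau)\le CJ\sqrt n$. This is false for large $n$.

### B.3 Pooling

The following lemma completes the proof.

**Lemma B.2.** *Take an at most countable family of $(s,L)$-regular experiments. Suppose each has a coupling with $|Y_1-Y_0|\le M$, and all their densities are bounded by $Ce^{-|y|}$. Then there is an $(s,L)$-regular experiment with spread at most $M$ such that every menu that explains it explains each member.*

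*Proof.* Let $(f_0^{(j)},f_1^{(j)})_{j\ge1}$ list every member infinitely often. Put $y_j=(4^j,0,\dots,0)$ and

$$\bar f_a=\sum_j2^{-j}S_{y_j}f_a^{(j)}.$$

This experiment is $(s,L)$-regular. Mixing the translated couplings shows that its spread is at most $M$. Since $|y_j-y_l|\ge4^{j-1}$ for $l\ne j$,

$$|2^j\bar f_a(y_j+y)-f_a^{(j)}(y)|\le C2^je^{|y|-4^{j-1}}\to0$$

locally uniformly in $y$.

Suppose a menu explains $(\bar f_0,\bar f_1)$ with propensities $e_t$, and fix a member. Along a subsequence of its indices, the functions $e_t(y_j+\cdot)$ converge weak-* in $L^\infty$. The limits are nonnegative and sum to one. Translate (2) by $y_j$, multiply by $2^j$ and integrate against a continuous function with compact support. Passing to the limit gives (2) for the member. □

## C Supplementary Material for Sections 3, 4.3 and 5

### C.1 Proof of Proposition 3.1

Normalize $\ell=1$ and $b=0$, and condition on $X=x$. Let $H=F_0-F_1$ be the difference of the distribution functions. Write $\bar\alpha=1-\alpha=\alpha^2$, and let $I_c$ be the indicator of $[-c/2,c/2]$.

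*Bounds on $H$.* The assumptions give $e^{-|h|}f_a(y)\le f_a(y+h)\le e^{|h|}f_a(y)$, and the quantile coupling has $|Y_1-Y_0|\le0.04$. Hence $|H|\le(e^{0.04}-1)f_0$. From $P(|Y_1-y|\le0.2)\le P(|Y_0-y|\le0.24)$ we get $(1-e^{-0.2})f_1\le(e^{0.24}-1)f_0$, so $f_1\le1.5f_0$. Thus

$$|H|\le0.041f_0,\qquad|H'''|\le2.5f_0. \tag{C.1}$$

*Reduction.* Suppose that

$$H=I_\alpha*\Gamma_+-I_{\bar\alpha}*\Gamma_-, \tag{C.2}$$

and put $g_+=\Gamma_+(\cdot+\alpha/2)$ and $g_-=\Gamma_-(\cdot-\bar\alpha/2)$. Differentiating (C.2) gives

$$f_1=(f_0-g_+-g_-)+S_\alpha g_++S_{-\bar\alpha}g_-.$$

We therefore need a nonnegative solution of (C.2) with $g_++g_-\le f_0$.

*A signed solution.* The even function $P=\alpha^{-3}I_{\bar\alpha}-I_\alpha$ has integral one and second moment zero. Hence $\delta_0-P=Q'''$ for a $C^1$ function $Q$ supported in $[-\alpha/2,\alpha/2]$, where $\delta_0$ is the Dirac measure.

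We solve $w(y)-w(y-\alpha)=Q'(y)$ on $[-1/2,1/2]$ by a Fourier series $w$ of period one and mean zero. Its coefficients satisfy

$$|\hat w(k)|=\frac{|1-\hat P(k)|}{8\pi^2k^2|\sin\pi k\alpha|},\qquad\hat P(k)=\frac{\alpha^{-3}\sin\pi k\bar\alpha-\sin\pi k\alpha}{\pi k}.$$

Direct evaluation gives $|\hat w(\pm1)|<0.001$. For $k\ge2$, let $p$ be the integer nearest to $k\alpha$. Then

$$1\le|p^2+pk-k^2|=|p-k\alpha|\,(p+k/\alpha)\le2.5\,k\,\|k\alpha\|_{\mathbb Z}.$$

It follows that $|\sin\pi k\alpha|\ge\sin(0.4\pi/k)\ge1.17/k$. Since $|\sin\pi k\bar\alpha|=|\sin\pi k\alpha|$,

$$|\hat w(\pm k)|\le\frac1{8\pi^2}\Big(\frac1{1.17k}+\frac{5.24}{\pi k^3}\Big)\le\frac{0.017}k .$$

So the series converges in $L^2[-1/2,1/2]$, and $\|w\|_2\le0.02$.

Put $u=w(\cdot-\alpha/2)I_{\bar\alpha}$ and $v=w(\cdot+\bar\alpha/2)I_\alpha$. Because $\alpha+\bar\alpha=1$, we have almost everywhere

$$u(y+\tfrac\alpha2)+v(y-\tfrac{\bar\alpha}2)=w(y)I_1(y),\qquad u(y-\tfrac\alpha2)+v(y+\tfrac{\bar\alpha}2)=w(y-\alpha)I_1(y).$$

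Subtracting and integrating gives $Q=I_\alpha*u-I_{\bar\alpha}*v$. As $H=P*H+Q*H'''$, equation (C.2) is solved by

$$\Gamma_+^\circ=-H+u*H''',\qquad\Gamma_-^\circ=-\alpha^{-3}H+v*H'''.$$

By (C.1) and the Cauchy–Schwarz inequality,

$$|\Gamma_+^\circ|\le\big(0.041+0.05\sqrt{\bar\alpha}\,e^{\bar\alpha/2}\big)f_0\le0.08f_0,\qquad|\Gamma_-^\circ|\le\big(0.041\alpha^{-3}+0.05\sqrt\alpha\,e^{\alpha/2}\big)f_0\le0.23f_0.$$

*Positivity.* The functions $\Gamma_+=\Gamma_+^\circ+0.4\,I_{\bar\alpha}*f_0$ and $\Gamma_-=\Gamma_-^\circ+0.4\,I_\alpha*f_0$ also solve (C.2). For $c\le\alpha$, Taylor's theorem gives

$$|I_c*f_0-cf_0|\le c^3e^{c/2}f_0/24\le0.022\,cf_0.$$

Therefore $\Gamma_+/f_0\in[0.06,0.24]$ and $\Gamma_-/f_0\in[0.01,0.49]$. We conclude that $g_\pm\ge0.008f_0$ and

$$g_++g_-\le\big(0.24e^{\alpha/2}+0.49e^{\bar\alpha/2}\big)f_0\le0.93f_0.\qquad\square$$

### C.2 Proof of Corollary 4.2

Draw $(X,U,A,T)$ from the constant-effect model. Draw $Y^*$ from $f_1(\cdot|X)$, independently of $(U,A,T)$ given $X$. Using an independent coin, set $Y(t)=Y^*$ for all $t\ge1$ with probability $\kappa$, and $Y(t)=U+\tau_t$ otherwise. Keep $Y(0)=U$.

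In either case the treated outcome has density $f_1(\cdot|X)$, and $T$ is unconfounded given $(X,U)$. Let $D(G)$ be the group difference-in-means. By (2), $D(G)=\sum_t\bar e_t(G)\tau_t$. By construction, $\bar\tau_t(G)=\kappa D(G)+(1-\kappa)\tau_t$.

Because version shares sum to one, $\Delta_1=\kappa\beta_3$ and $\Delta_2=(1-\kappa)\beta_3$. The difference $\bar\tau_t(G)-\bar\tau_t$ does not depend on $t$, so $\Delta_3=0$. The four terms sum to $\beta_3$, so $\Delta_4=0$. □

### C.3 Proof of Theorem 5.1

*Upper bound.* Regard menus as sets. If $\mathcal M$ explains $(f,f')$ and $\mathcal M'$ explains $(f',f'')$, drawing the two versions in succession shows that $\mathcal M+\mathcal M'$ explains $(f,f'')$. Also, $-\mathcal M$ explains $(f',f)$.

After a shift, take a coupling with $|Y_1-Y_0|\le M$. Let $\lfloor\cdot\rfloor$ act on each coordinate. Let $\xi$ be independent of everything else, with a fixed smooth, compactly supported density $\phi$ that is positive on $B(0,1+\sqrt d)$. For $a=0,1$, connect $Y_a$ to $\lfloor Y_a\rfloor+\xi$ by the two paths

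$$Y_a+\theta\xi\qquad\text{and}\qquad Y_a+\theta(\lfloor Y_a\rfloor-Y_a)+\xi,\qquad0\le\theta\le1.$$

Condition on $X$. On the first path, the densities are mixtures of translates of $f_a$ and hence $(s,L)$-regular. On the second path, the density at $y$ is at least $cP(|Y_a-y|\le1)$, and its $C^s(B(y,1))$ norm is at most $CP(|Y_a-y|\le C)$. Assumption R makes both probabilities comparable to $f_a(y)$. All these densities are thus $(s,L')$-regular, with $L'$ depending only on $(d,s,L)$.

By Theorem 4.1, there are $M'>0$ and a single menu that explains every $(s,L')$-regular pair having a coupling with differences of norm at most $M'$. Both paths have bounded speed, so they can be cut into a fixed number of such steps. Adding the menus of these steps gives a finite set $\mathcal M$, depending only on $(d,s,L)$, that explains the passage from $Y_a$ to $\lfloor Y_a\rfloor+\xi$.

Finally, $\lfloor Y_1\rfloor-\lfloor Y_0\rfloor$ lies in $\mathcal Z=\mathbb Z^d\cap B(0,M+\sqrt d)$. Hence $\mathcal M+\mathcal Z-\mathcal M$ explains the experiment. It has at most $|\mathcal M|^2|\mathcal Z|\le C(1+M)^d$ elements.

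*Lower bound.* Let $f_0$ be the product logistic density. Consider the experiments $(f_0,S_zf_0)$ for $z\in\mathbb Z^d\cap B(0,M)$. By Lemma B.2, it suffices to bound the size of a menu that explains all of them.

Choose $R$ with $\int_{B(0,R)}f_0>1/2$. In any coupling for member $z$, the events $|Y_0|\le R$ and $|Y_1-z|\le R$ occur together with positive probability. Some $\tau_t$ must therefore lie within $2R$ of $z$. Each $\tau_t$ is that close to boundedly many lattice points, so $J\ge c(1+M)^d$.

The last claim of the theorem follows from the upper bound, because any experiment explained by a finite menu has finite spread. □
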